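# A short proof of superlinear convergence for elliptic optimal control with convex polygonal control constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kunisch and Lu proved that the semismooth Newton method converges locally superlinearly for the linear-quadratic control of a coercive, $H^2$-regular elliptic system in two or three space dimensions, with controls confined to a convex polygon. A short, self-contained proof of their theorem is given. It uses neither semismoothness of piecewise smooth maps nor a theorem on superposition operators. The initial adjoint state need only be close to the optimal one in $L^2$.

*Keywords:* optimal control; polygonal constraints; semismooth Newton method; superlinear convergence.

## 1. Introduction

Pointwise constraints on the controls make the optimality system of a control problem nonsmooth. Newton's method can nevertheless converge superlinearly in function space, as Hintermüller *et al.* (2003) and Ulbrich (2003) showed for bound constraints. For vector-valued controls with values in a convex polygon, this is the main result of Kunisch & Lu (2013, Theorem 3.3).

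Their proof computes the Lagrange multiplier explicitly and establishes its Newton differentiability by reduction to a model function, using a partition of unity and changes of variables. The Newton systems are solved by the Fredholm alternative and then estimated separately.

The shortest alternative known to us, indicated in their Remark 2.8, obtains Newton differentiability from two general theorems. The first says that piecewise smooth maps are semismooth in finite dimensions. The second transfers semismoothness to superposition operators between Lebesgue spaces with different exponents; see Ulbrich (2003), the simplified treatment of Schiela (2008), and Clason & Valkonen (2020, Chapter 14). Clason *et al.* (2021) follow this route for vector-valued controls with polyhedral penalties. One must still verify that the multiplier map is Lipschitz and that the Newton systems are uniformly invertible.

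Here we prove these last two facts directly and replace both general theorems by one observation: *at each point, the defect of a Newton step equals the value of one of finitely many functions that do not depend on the iteration.* A defect bounded by $t$ is therefore supported where one of these fixed functions has modulus in $(0,t]$. The measure of that set tends to zero with $t$, so the $L^2$ norm of the defect is $o(t)$. This is a remainder estimate at the solution, obtained without asking which affine pieces of the multiplier map meet at a given point.

Several ingredients come from earlier work.

- Sets of the form $\{0<|f|\le t\}$ occur in the analysis of the max function by Hintermüller *et al.* (2003) and of the model function by Kunisch & Lu (2013, Lemma 2.7, Step 1). There the remainder is computed case by case. These are the closest precedents, and our point is that finiteness makes the computation unnecessary.
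- Reading a Newton step as the choice of an active piece goes back at least to Kojima & Shindo (1986). Lipschitz continuity of continuous piecewise affine maps is classical (Scholtes, 2012).
- The error equations, and the semidefiniteness used to solve them, are those of Kunisch & Lu. Their reduction to one coercive equation for the state is the device used by Hinze & Vierling (2012), Christof & Wachsmuth (2021) and Wachsmuth (2026, Corollary 5.3 and Remark 5.15).

We work in the setting of Kunisch & Lu. Let $\Omega\subset\mathbb R^d$, $d\in\{2,3\}$, be a bounded domain that is convex or of class $C^{1,1}$, and let $\tilde\Omega\subset\Omega$ be a subdomain. Write $\mathcal B:L^2(\tilde\Omega,\mathbb R^2)\to L^2(\Omega,\mathbb R^2)$ for extension by zero, so that $\mathcal B^*$ is restriction. Let $\Lambda:H_0^1(\Omega,\mathbb R^2)\to H^{-1}(\Omega,\mathbb R^2)$ be a bounded linear second-order operator with $\langle\Lambda y,y\rangle\ge\eta\|y\|_{H^1}^2$ for some $\eta>0$. For square-integrable $u$ and $f$, the equations

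$$\Lambda y=\mathcal Bu,\qquad \Lambda^*p=f \tag{1.1}$$

have unique solutions in $H^1_0(\Omega,\mathbb R^2)$. We adopt their regularity hypothesis in the form in which they use it: these solutions belong to $H^2$, and

$$\|y\|_{H^2}\le C\|u\|_{L^2},\qquad \|p\|_{H^2}\le C\|f\|_{L^2}. \tag{1.2}$$

Fix $\alpha>0$, a target $y_d\in L^2(\Omega,\mathbb R^2)$ and a closed convex polygon $K\subset\mathbb R^2$.

**Problem 1.1** Minimize $\frac12\|y-y_d\|_{L^2}^2+\frac\alpha2\|u\|_{L^2}^2$ subject to $\Lambda y=\mathcal Bu$ and $u(x)\in K$ for almost every $x\in\tilde\Omega$.

Section 2 derives the optimality system and one estimate for the multiplier. Section 3 states the algorithm and proves the convergence theorem. Section 4 illustrates the construction on a triangle. The proof relies on basic facts about convex minimization and projections, the Karush–Kuhn–Tucker conditions for affine constraints, the Lax–Milgram theorem and the embedding $H^2(\Omega)\hookrightarrow L^\infty(\Omega)$.

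From now on $\|\cdot\|$ is the $L^2$ norm over $\Omega$ or $\tilde\Omega$. The symbol $|\cdot|$ denotes the Euclidean norm, the induced matrix norm or Lebesgue measure. Matrices and maps on $\mathbb R^2$ act on functions pointwise.

It remains to describe the polygon. Let $n_1,\dots,n_m$ be the outer unit normals of its sides, and let $M$ be the matrix with rows $n_i^{\mathrm T}$. Then

$$K=\{w\in\mathbb R^2: Mw\le\psi\}$$

for some $\psi\in\mathbb R^m$. The *active set* of $w\in K$ is $\{i:n_i\cdot w=\psi_i\}$, and $\mathcal F$ denotes the finite family of all active sets. Each $I\in\mathcal F$ is empty or corresponds to one side or to two adjacent sides. Hence the vectors $n_i$, $i\in I$, are linearly independent.

## 2. Optimality system

Set $T=\Lambda^{-1}\mathcal B$, regarded as an operator between $L^2$ spaces, so that $T^*=\mathcal B^*(\Lambda^*)^{-1}$. After substitution of $y=Tu$, the cost is continuous, strictly convex and coercive on a nonempty closed convex set. It therefore has a unique minimizer $u_*$. Put $y_*=Tu_*$ and $p_*=(\Lambda^*)^{-1}(y_d-y_*)$. The first-order condition is $(\mathcal B^*p_*-\alpha u_*,v-u_*)\le0$ for all admissible $v$. Equivalently,

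$$u_*=P(\mathcal B^*p_*),\qquad\text{where } P(q)=\operatorname{Proj}_K(q/\alpha).$$

For $q\in\mathbb R^2$, let $I(q)$ be the active set of $P(q)$. The Karush–Kuhn–Tucker conditions for this projection provide a multiplier $H(q)\in\mathbb R^m$ with

$$M^{\mathrm T}H(q)=q-\alpha P(q),\qquad H(q)\ge0,\qquad H(q)_i=0\ \text{ for } i\notin I(q). \tag{2.1}$$

It is unique by linear independence. With $\lambda_*=H(\mathcal B^*p_*)$, we obtain the optimality system

$$\alpha\Lambda y_*=\mathcal B(\mathcal B^*p_*-M^{\mathrm T}\lambda_*),\qquad \Lambda^*p_*=y_d-y_*,\qquad \lambda_*=H(\mathcal B^*p_*). \tag{2.2}$$

We next describe the affine pieces of $H$. Given $I\in\mathcal F$ and $v\in\mathbb R^2$, expand the orthogonal projection of $v$ onto $\operatorname{span}\{n_i:i\in I\}$ in the basis $(n_i)_{i\in I}$. Let $G_Iv\in\mathbb R^m$ be the vector of coefficients, extended by zero outside $I$. By construction, $G_I$ is linear and

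$$M^{\mathrm T}G_I\ \text{ is an orthogonal projection.} \tag{2.3}$$

Choose a point $a_I\in K$ with active set $I$, and define

$$H_I(q)=G_I(q-\alpha a_I),\qquad \gamma=\max_{I\in\mathcal F}|G_I|.$$

**Lemma 2.1** For all $q,q'\in\mathbb R^2$,

$$H_{I(q)}(q)=H(q)\qquad\text{and}\qquad |H_{I(q)}(q')-H(q')|\le3\gamma|q-q'|.$$

*Proof.* For $I\in\mathcal F$, let

$$U_I=\{q: I(q)\subset I\}=\{q:n_i\cdot P(q)<\psi_i\text{ for all }i\notin I\}.$$

These sets are open and cover $\mathbb R^2$. By (2.1),

$$H(q)=G_I(q-\alpha P(q))\qquad\text{for }q\in U_I. \tag{2.4}$$

If $I=I(q)$, then $P(q)-a_I$ is orthogonal to every $n_i$ with $i\in I$. Thus $G_IP(q)=G_Ia_I$, which gives the first assertion.

Since $\alpha P$ is nonexpansive, (2.4) shows that $H$ is $2\gamma$-Lipschitz on each $U_I$. By compactness, any segment can be cut into finitely many subsegments, each contained in some $U_I$. Hence $H$ is $2\gamma$-Lipschitz on $\mathbb R^2$. The map $H_{I(q)}-H$ is therefore $3\gamma$-Lipschitz, and it vanishes at $q$. □

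## 3. Semismooth Newton algorithm

Kunisch & Lu linearize $H$ at $q$ with the matrix $G_{I(q)}$. Indeed, $G_\emptyset=0$, the only nonzero row of $G_{\{i\}}$ is $n_i^{\mathrm T}$, and the nonzero rows of $G_{\{i,i+1\}}$ form the inverse of the matrix with columns $n_i,n_{i+1}$. These are the matrices specified in the proof of their Lemma 3.1 when $P(q)$ lies in the interior of $K$, on an open side, or at a vertex, respectively.

By Lemma 2.1, $H(q)+G_{I(q)}(q'-q)=H_{I(q)}(q')$. Writing $I_k(x)=I(p^k(x))$ for $x\in\tilde\Omega$, their Newton step for (2.2) therefore reads

$$\begin{cases}\alpha\Lambda y^{k+1}=\mathcal B(\mathcal B^*p^{k+1}-M^{\mathrm T}\lambda^{k+1}),\\ \Lambda^*p^{k+1}=y_d-y^{k+1},\\ \lambda^{k+1}(x)=H_{I_k(x)}(p^{k+1}(x))\quad\text{for a.e. }x\in\tilde\Omega.\end{cases} \tag{3.1}$$

The map $I_k$ is measurable, because continuity of $P$ makes each set $\{q:I(q)=I\}$ a Borel set.

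**Algorithm 1** Choose $p^0\in L^2(\Omega,\mathbb R^2)$. For $k=0,1,2,\dots$, compute $(y^{k+1},p^{k+1},\lambda^{k+1})$ from (3.1).

For $k\ge1$, the error is measured by

$$E_k=\|y^k-y_*\|_{H^2}+\|p^k-p_*\|_{H^2}+\|\lambda^k-\lambda_*\|.$$

The *defect* $r^k$ is the amount by which the exact solution fails to satisfy the last equation of (3.1):

$$r^k(x)=\rho_{I_k(x)}(x),\qquad\text{where }\ \rho_I=H_I(\mathcal B^*p_*)-H(\mathcal B^*p_*). \tag{3.2}$$

The finitely many functions $\rho_I$ do not depend on $k$. Lemma 2.1, applied with $q=p^k(x)$ and $q'=p_*(x)$, gives

$$|r^k|\le3\gamma\,|p^k-p_*|\qquad\text{a.e. in }\tilde\Omega. \tag{3.3}$$

The first lemma shows that the step is well defined and that the defect controls the new error.

**Lemma 3.1** For every $p^k\in L^2(\Omega,\mathbb R^2)$, system (3.1) has exactly one solution in $H^1_0\times H^1_0\times L^2$. Its first two components belong to $H^2$, and

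$$E_{k+1}\le C_0\|r^k\|$$

with a constant $C_0$ independent of $p^k$.

*Proof.* Let $G$ denote multiplication by $G_{I_k(x)}$, and put $z=y^{k+1}-y_*$, $e=p^{k+1}-p_*$ and $\xi=\lambda^{k+1}-\lambda_*$. Subtracting (2.2) turns (3.1) into the equivalent system

$$\alpha z=T(\mathcal B^*e-M^{\mathrm T}\xi),\qquad e=-(\Lambda^*)^{-1}z,\qquad \xi=G\mathcal B^*e+r^k. \tag{3.4}$$

The last two equations determine $e$ and $\xi$ from $z$. Inserting them into the first leaves

$$(\alpha\,\mathrm{Id}+TQT^*)z=-TM^{\mathrm T}r^k,\qquad Q=\mathrm{Id}-M^{\mathrm T}G.$$

By (2.3), $Q$ is an orthogonal projection, so $TQT^*$ is positive semidefinite. The Lax–Milgram theorem in $L^2$ gives a unique solution $z$, with $\|z\|\le\alpha^{-1}\|TM^{\mathrm T}r^k\|$. By (3.4) and (1.2), both $e$ and $z$ lie in $H^2\cap H_0^1$, and successively

$$\|e\|_{H^2}\le C\|z\|,\qquad \|\xi\|\le\gamma\|e\|+\|r^k\|,\qquad \|z\|_{H^2}\le\frac C\alpha\big(\|e\|+|M|\,\|\xi\|\big).\qquad □$$

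The second lemma is the source of the superlinear rate. For $t\ge0$, define

$$N_t=\bigcup_{I\in\mathcal F}\{x\in\tilde\Omega:0<|\rho_I(x)|\le t\}.$$

**Lemma 3.2** We have $|N_t|\to0$ as $t\to0$. If $|r^k|\le t$ almost everywhere, then $\|r^k\|\le t\,|N_t|^{1/2}$.

*Proof.* The sets $N_t$ have finite measure. Since $\mathcal F$ is finite, they decrease to the empty set as $t\downarrow0$. This proves the first claim. If $0<|r^k(x)|\le t$, then $x\in N_t$ by (3.2). Hence $|r^k|\le t\,\chi_{N_t}$ almost everywhere, which proves the second. □

We can now prove the theorem of Kunisch & Lu. Their hypothesis that $\|p^0-p_*\|_{H^1}$ be small implies the one below.

**Theorem 3.3** Under the assumptions of Section 1, there is $\delta>0$ such that, whenever $\|p^0-p_*\|_{L^2}\le\delta$, the iterates $(y^k,p^k,\lambda^k)$ of Algorithm 1 converge superlinearly to $(y_*,p_*,\lambda_*)$ in $H^2(\Omega,\mathbb R^2)\times H^2(\Omega,\mathbb R^2)\times L^2(\tilde\Omega,\mathbb R^m)$. More precisely, there are numbers $\varepsilon_k\in[0,\frac12]$ with $\varepsilon_k\to0$ and

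$$E_{k+1}\le\varepsilon_k\|p^k-p_*\|_{H^2}\le\varepsilon_kE_k\qquad\text{for all }k\ge1.$$

*Proof.* Since $\Omega$ is a bounded Lipschitz domain and $d\le3$, there is $c>0$ with $3\gamma\|v\|_{L^\infty}\le c\|v\|_{H^2}$ for all $v\in H^2(\Omega,\mathbb R^2)$. For $k\ge1$, set

$$t_k=c\,\|p^k-p_*\|_{H^2},\qquad \varepsilon_k=c\,C_0|N_{t_k}|^{1/2}.$$

By (3.3), $|r^k|\le t_k$ almost everywhere. Lemmas 3.1 and 3.2 then give

$$E_{k+1}\le\varepsilon_k\|p^k-p_*\|_{H^2},\qquad\text{and in particular}\qquad t_{k+1}\le\varepsilon_kt_k.$$

Fix $\tau>0$ with $c\,C_0|N_\tau|^{1/2}\le\frac12$, and let $\delta=\tau/(3\gamma c\,C_0)$. By Lemma 3.1 and (3.3),

$$t_1\le c\,C_0\|r^0\|\le3\gamma c\,C_0\|p^0-p_*\|\le\tau.$$

By induction, $t_k\le2^{1-k}\tau$ and $\varepsilon_k\le\frac12$ for all $k\ge1$. Thus $t_k\to0$, and $\varepsilon_k\to0$ by Lemma 3.2. □

The proof is complete. The following remarks record some by-products.

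**Remark 3.4** Under the hypotheses of Theorem 3.3, the controls $u^k=\alpha^{-1}(\mathcal B^*p^k-M^{\mathrm T}\lambda^k)$ converge superlinearly in $L^2$. Indeed, $\|u^{k+1}-u_*\|$ is at most a constant times $E_{k+1}$. Moreover, $p^k-p_*=-(\Lambda^*)^{-1}T(u^k-u_*)$ for $k\ge1$, so $\|p^k-p_*\|_{H^2}$ is at most a constant times $\|u^k-u_*\|$.

**Remark 3.5** The proofs do not use that $K$ is planar. Under the same assumptions on $\Omega$ and $\Lambda$, they apply to systems with $l$ components and to any nonempty polyhedron in $\mathbb R^l$ whose active normals are linearly independent at every point.

**Remark 3.6** The same observation recovers the Newton differentiability statement of Kunisch & Lu (2013, Lemma 2.7), which was not needed above. Let $1\le\sigma<s\le\infty$ and $p,\bar p\in L^s(\Omega,\mathbb R^2)$. Define $\rho_I$, $N_t$ and $r$ as before, with $\bar p$ and $p$ in place of $p_*$ and $p^k$. Then $r=H(p)-H(\bar p)-G_{I(p)}(p-\bar p)$ on $\tilde\Omega$. By (3.2), (3.3) and Markov's inequality,

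$$|\{r\ne0\}|\le|N_t|+3\gamma t^{-1}\|p-\bar p\|_{L^1}\qquad\text{for every }t>0.$$

Hence $|\{r\neq0\}|\to0$ as $p\to\bar p$ in $L^s$, and Hölder's inequality gives

$$\|r\|_{L^\sigma}\le3\gamma\,|\{r\ne0\}|^{1/\sigma-1/s}\,\|p-\bar p\|_{L^s}=o(\|p-\bar p\|_{L^s}).$$

## 4. Example

The experiments of Kunisch & Lu use the triangle $K=\{u_1\ge0,\ u_2\ge0,\ u_1+u_2\le1\}$, with $n_1=(0,-1)$, $n_2=(-1,0)$ and $n_3=(1,1)/\sqrt2$. The construction of Section 2 produces seven affine pieces.

| $I$ | $H_I(q)$ |
|---|---|
| $\emptyset$ | $(0,\ 0,\ 0)$ |
| $\{1\}$ | $(-q_2,\ 0,\ 0)$ |
| $\{2\}$ | $(0,\ -q_1,\ 0)$ |
| $\{3\}$ | $(0,\ 0,\ (q_1+q_2-\alpha)/\sqrt2)$ |
| $\{1,2\}$ | $(-q_2,\ -q_1,\ 0)$ |
| $\{2,3\}$ | $(0,\ q_2-q_1-\alpha,\ \sqrt2\,(q_2-\alpha))$ |
| $\{3,1\}$ | $(q_1-q_2-\alpha,\ 0,\ \sqrt2\,(q_1-\alpha))$ |

Their Jacobians are the seven matrices listed in Kunisch & Lu (2013, Section 4). Thus (3.1) is the iteration discretized there, and we refer to that paper for numerical results.

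## References

Christof, C. & Wachsmuth, G. (2021) Semismoothness for solution operators of obstacle-type variational inequalities with applications in optimal control. arXiv:2112.12018.

Clason, C., Tameling, C. & Wirth, B. (2021) Convex relaxation of discrete vector-valued optimization problems. arXiv:2108.10077.

Clason, C. & Valkonen, T. (2020) *Introduction to Nonsmooth Analysis and Optimization*. arXiv:2001.00216.

Hintermüller, M., Ito, K. & Kunisch, K. (2003) The primal-dual active set strategy as a semismooth Newton method. *SIAM J. Optim.*, **13**, 865–888.

Hinze, M. & Vierling, M. (2012) The semi-smooth Newton method for variationally discretized control constrained elliptic optimal control problems; implementation, convergence and globalization. *Optim. Methods Softw.*, **27**, 933–950.

Kojima, M. & Shindo, S. (1986) Extension of Newton and quasi-Newton methods to systems of $PC^1$ equations. *J. Oper. Res. Soc. Japan*, **29**, 352–375.

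Kunisch, K. & Lu, X. (2013) Optimal control for an elliptic system with convex polygonal control constraints. *IMA J. Numer. Anal.*, **33**, 875–897.

Schiela, A. (2008) A simplified approach to semismooth Newton methods in function space. *SIAM J. Optim.*, **19**, 1417–1432.

Scholtes, S. (2012) *Introduction to Piecewise Differentiable Equations*. New York: Springer.

Ulbrich, M. (2003) Semismooth Newton methods for operator equations in function spaces. *SIAM J. Optim.*, **13**, 805–841.

Wachsmuth, D. (2026) A globalized inexact semismooth Newton method for strongly convex optimal control problems. *J. Nonsmooth Anal. Optim.*, **6**, 15574.
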